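\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\setcitestyle{round}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Efficiency and Very Justified Envy:\\ Exact Thresholds and Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Envy is \emph{very justified} when the envious agent outranks the envied one by more than $k$ priority ranks. \citet{hamdan} shows that, with $n$ agents, a Pareto efficient matching without such envy exists in every problem if and only if $k\ge n-2$. This paper strengthens that result in three ways. First, when the two smallest capacities satisfy $q_1+q_2<n$, the exact threshold for the capacity vector is $n-1-\lfloor (q_1+q_2)/2\rfloor$, and a strategyproof mechanism attains it. Second, for unit capacities, I characterize the exact threshold of each priority structure. With $n$ objects, it equals $n-2$ for almost all of them. Third, the conflict is typical. In uniformly random markets with $m\le n$ unit-capacity objects, the smallest $k$ compatible with efficiency is of order $m$ with probability tending to one as $m\to\infty$. It is asymptotic to $m/e$ if also $n/m\to\infty$.
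\end{abstract}

\newpage
\section{Introduction}

A planner who assigns school seats or public housing on the basis of priorities cannot always be both efficient and fair. There are problems in which every Pareto efficient matching leaves some agent preferring an object that went to someone of lower priority \citep{roth,as2003}. A natural compromise is to overlook small violations. \citet{hamdan} formalizes this by calling envy \emph{very justified} when the priority gap between the two agents exceeds $k$ ranks. His main result is that, with $n$ agents, efficiency can be reconciled with the absence of very justified envy in all problems only when $k\ge n-2$.

That impossibility rests on one example, in which capacities, priorities and preferences are all chosen to make the conflict as severe as possible. A planner, however, knows her capacities, often knows her priorities, and does not face preferences selected by an adversary. This paper asks how large a violation she must tolerate once each of these facts is taken into account.

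The first result gives the answer for each capacity vector. Let $q_1\le q_2$ be the two smallest capacities, with $q_1+q_2<n$. An efficient matching without very justified envy exists for all preferences and priorities if and only if
\[
k\ \ge\ n-1-\left\lfloor \frac{q_1+q_2}{2}\right\rfloor
\]
(Proposition~\ref{prop1}). Hamdan's bound is the case $q_1=q_2=1$. The threshold is attained by a variant of Top Trading Cycles (TTC), so it does not rise when strategyproofness is also required.

I next fix the priorities as well, assuming unit capacities. Existence is guaranteed for all preferences exactly when the priorities contain no configuration that I call a \emph{$k$-knot} (Proposition~\ref{prop2}). This criterion shows that Hamdan's bound does not depend on specially designed priorities. With $n$ agents and $n$ objects, the share of priority structures whose own threshold is exactly $n-2$ tends to one, although the share containing his three-agent configuration tends to zero (Proposition~\ref{prop3}).

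Finally, I draw the preferences at random too. Consider a uniformly random market with $m$ unit-capacity objects and $n\ge m$ agents. With probability tending to one as $m$ grows, \emph{every} efficient matching violates some priority by more than $m/250$ ranks, and this is the correct order of magnitude (Proposition~\ref{prop4}). If the shortage $n-m$ diverges but is small relative to $m$, the unavoidable violation is at least about a quarter of the priority list. If agents far outnumber objects, there is a sharp threshold at $m/e$ ranks. I do not determine the best constant when $n$ and $m$ are comparable.

\paragraph{Related Literature.} The closest work is \citet{hamdan}, whose fairness notion is an instance of the partial stability of \citet{dur}. The question of which priority structures reconcile efficiency with stability originates with \citet{ergin}, who answers it for strict priorities. \citet{ehlers} and \citet{han} study priorities with ties, and Han characterizes those under which an efficient and stable matching always exists. Ignoring gaps of at most $k$ ranks produces a partial order that generally cannot be described by ties. \citet{ko2021,ko2026} study constrained efficiency under such orders. Proposition~\ref{prop2} answers Han's existence question for them. With unit capacities, the conditions of Ergin and Han concern three agents at a time, whereas Proposition~\ref{prop3} shows that knots of unbounded size are needed here.

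For random markets, \citet{ortega} show that stable matchings are inefficient with high probability, which is the impossibility at $k=0$. Proposition~\ref{prop4} extends it to thresholds proportional to the number of objects. \citet{ct2019} show that, with uncorrelated preferences, efficiency and stability are compatible when both are required only asymptotically. I instead require exact efficiency and measure the largest violation. \citet{ct2026} study the incidence of justified envy under TTC, while the lower bounds below concern its severity and apply to all efficient matchings. The sensitivity of random markets to a small imbalance is a theme of \citet{akl}. Two devices in Section~\ref{section4} are borrowed from the study of random stable matchings: integral formulas for the probability that a given matching is stable, and preferences generated by sampling with replacement \citep{knuth,pittel}.

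\paragraph{Outline.} Section~\ref{section2} sets up the model and the mechanism. Section~\ref{section3} derives the thresholds for given capacities and priorities. Section~\ref{section4} treats random markets, and Section~\ref{section5} lists open questions.

\section{Model}\label{section2}

There is a set $I$ of $n$ agents and a set $S$ of $m\ge2$ objects. Object $s$ has $q_s\ge1$ seats and a strict priority order $\succ_s$ on $I$. Agent $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unassigned, and she finds an object \emph{acceptable} if she prefers it to $\emptyset$. The total number of seats need not equal $n$. As in \citet{hamdan}, the rank $\rk_s(i)$ runs from $1$ for the lowest priority to $n$ for the highest, and $\rk_s(i)-\rk_s(j)$ is the \emph{advantage} of $i$ over $j$ at $s$.

A matching $\mu:I\to S\cup\{\emptyset\}$ assigns at most $q_s$ agents to each $s$. It is \emph{(Pareto) efficient} if no other matching makes some agent better off and none worse off. A mechanism maps problems to matchings, and is \emph{strategyproof} if no agent ever gains by misreporting her preference. I use the standard fact that the efficient matchings are exactly the outcomes of serial dictatorships, in which agents take their favorite remaining option one after another \citep{as1998}.\footnote{The usual argument allows for capacities and outside options. In an efficient matching someone has her first choice. Otherwise every first choice is a full object, and letting each agent point to an occupant of her first choice yields an improving cycle. Remove that agent with her seat and repeat.}

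Agent $i$ \emph{envies} $s$ at $\mu$ if $s\,P_i\,\mu(i)$. Given an integer $k\ge0$, her envy is \emph{very justified} if $s$ has a vacant seat or her advantage over some occupant of $s$ exceeds $k$. Define the \emph{intensity} of $\mu$ by
\[
v(\mu)=\max\Big(\{0\}\cup\big\{\rk_s(i)-\rk_s(j): s\in S,\ \mu(j)=s,\ s\,P_i\,\mu(i)\big\}\Big).
\]
An efficient matching never leaves an envied seat vacant, so it is free of very justified envy exactly when $v(\mu)\le k$. The \emph{critical threshold} of a problem is therefore
\[
k^*(q,P,\succ)=\min\{v(\mu):\mu\text{ is efficient}\}.
\]
The thresholds that guarantee existence for given priorities and for given capacities are
\[
K(q,\succ)=\max_P k^*(q,P,\succ)\qquad\text{and}\qquad K(q)=\max_{\succ}K(q,\succ).
\]
With unit capacities I write $K(\succ)$ for $K(q,\succ)$. In this notation, Proposition~1 of \citet{hamdan} says that $\max_q K(q)=n-2$.

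I now describe the mechanism. Recall that in each round of TTC, every remaining agent points to her favorite remaining option, and every object with a free seat points to its highest-priority remaining agent. Agents who point to $\emptyset$ or lie on a cycle leave with the option they point to. TTC is efficient and strategyproof \citep{as2003}.

Let $s_1$ and $s_2$ be objects with the two smallest capacities $q_1\le q_2$. Suppose that $n>q_1+q_2$, and put
\[
h=\lfloor (q_1+q_2)/2\rfloor,
\]
so that $q_1\le h\le q_2$. The \emph{Head-Start TTC} mechanism has two stages.\footnote{Letting some agents take seats before trading begins is reminiscent of the clinching variants of TTC in \citet{morrill}. Here an agent may take a seat at an object where she has low priority.}

\begin{description}
\item[Stage 1:] Call agents one at a time in decreasing order of priority at $s_1$, and give each her first choice. Stop as soon as $s_1$ is full or $h-q_1$ agents have taken options other than $s_1$ (counting $\emptyset$). If $h=q_1$, nobody is called.
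\item[Stage 2:] Run TTC on the remaining agents and seats.
\end{description}

Stage 1 calls fewer than $h$ agents. Since $h-q_1<q_2$, it fills no object other than $s_1$, so the first choice of a called agent is always available.

\begin{example}\label{example1}
Let $n=7$ and let $s_1,s_2,s_3$ have capacities $1,3,3$, so that $h=2$. Object $s_1$ ranks the agents in the order $i_1,\dots,i_7$, and the other objects use the reverse order. Agents $i_2$ and $i_7$ list $s_1$ and then $s_2$, agents $i_1$ and $i_3$ list only $s_2$, and the rest list only $s_3$. Under TTC, $i_1$ trades $s_1$ to $i_7$, and $i_2$ envies $s_1$ with an advantage of $5$ ranks. Under Head-Start TTC, $i_1$ takes $s_2$ in Stage 1, after which $s_1$ goes to $i_2$ and no priority is violated.
\end{example}

\section{Results}\label{section3}

The starting point is the example behind Hamdan's impossibility result.

\begin{example}[\citealp{hamdan}]\label{example2}
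Two objects $s$ and $s'$ have one seat each. Agent $a$ lists $s$ and then $s'$, agents $b$ and $b'$ list $s'$ and then $s$, and nobody else wants either object. At $s$, agents $b$ and $b'$ hold the top two ranks and $a$ is last. At $s'$, agent $a$ is first and $b$ and $b'$ hold the bottom two ranks. In any efficient matching, one of the three is left out, and she has an advantage of at least $n-2$ over the occupant of her second choice.
\end{example}

With larger capacities, each of these agents must be replaced by a group, and the members of a group cannot all sit at the very top of a priority order. The first result shows exactly how much this helps the planner. Its hypothesis holds automatically in Hamdan's setting, where there are at least three objects and $n$ seats in total.\footnote{If $n\le q_1+q_2$, there are too few agents to form a cycle in the sense of \citet{ergin}, and his theorem gives $K(q)=0$.}

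\begin{proposition}[\textbf{Capacities}]\label{prop1}
Let $q_1\le q_2$ be the two smallest capacities, and suppose that $n>q_1+q_2$. Then
\[
K(q)=n-1-\left\lfloor\frac{q_1+q_2}{2}\right\rfloor.
\]
Head-Start TTC is efficient and strategyproof, and its outcome always has intensity at most $K(q)$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Form three disjoint groups with the following lists of acceptable objects:
\[
\begin{array}{c|c|l}
\text{Group}&\text{Size}&\text{List}\\ \hline
A&q_1&s_1,\ s_2\\
B&h+1&s_2,\ s_1\\
C&q_2-h&s_2
\end{array}
\]
These groups contain $q_1+q_2+1$ agents. Any other agent finds nothing acceptable. Object $s_1$ ranks $B$ at the top and $A$ at the bottom. Object $s_2$ ranks $A$ at the top, $C$ next, and $B$ at the bottom. Members of $B$ thus have rank at least $n-h$ at $s_1$. Since $|A|+|C|=q_1+q_2-h\le h+1$, members of $C$ have rank at least $n-h$ at $s_2$.

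Let $\mu$ be efficient. Nobody holds an unacceptable object, so some member of $A\cup B\cup C$ is unassigned. Suppose first that some $i\in B\cup C$ is unassigned. As $|B\cup C|=q_2+1$, all other agents can receive their first choices simultaneously, and by efficiency they do. If $i\in B$, she envies $s_1$, whose occupants include the agent of rank $1$. If $i\in C$, the same is true of $s_2$. In both cases $v(\mu)\ge n-h-1$.

Suppose instead that all of $B\cup C$ is assigned, so that some $a\in A$ is unassigned. If two members of $B$ held $s_1$, some seat of $s_2$ would be vacant or held by a member of $A$, and a move or an exchange would be a Pareto improvement. Hence at least $h\ge1$ of the $h+1$ members of $B$ hold $s_2$, and one of them has rank at most $2$ there. Agent $a$ envies $s_2$, and $\rk_{s_2}(a)\ge n-q_1+1\ge n-h+1$. Again $v(\mu)\ge n-h-1$.

\emph{Upper bound.} TTC has a familiar guarantee: if an object has $c$ seats, none of its $c$ highest-priority agents envies it. Indeed, whenever one of its seats is allocated, its highest-priority remaining agent leaves. All $c$ agents therefore leave in rounds in which the object is available.

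Let $\mu$ be the outcome of Head-Start TTC. Agents called in Stage 1 envy nothing. An object $s\neq s_1$ enters Stage 2 with at least $q_2-(h-q_1)\ge h$ seats. By the guarantee, none of the top $h$ agents in $\succ_s$ envies $s$. Anyone who does has rank at most $n-h$, and thus an advantage of at most $n-h-1$.

Now consider $s_1$. If it is filled in Stage 1, every uncalled agent has lower priority than all of its occupants, so no priority is violated there. Otherwise, some number $t<q_1$ of called agents took $s_1$, and exactly $h-q_1$ took other options. Of the top $h$ agents in $\succ_{s_1}$, exactly $q_1-t$ remain, which is also the number of remaining seats. The guarantee applies again, and we conclude that $v(\mu)\le n-h-1$.

A Pareto improvement on $\mu$ would have to leave the called agents with their first choices, so it would improve on TTC in Stage 2. Thus $\mu$ is efficient. Finally, whether an agent is called does not depend on her own report. If she is called, truth-telling gives her first choice. If not, her report has no effect on Stage 1, and she cannot manipulate TTC. The mechanism is therefore strategyproof.
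\end{proof}

Stage 1 cannot be dropped: in Example~\ref{example1} we have $K(q)=4$, while TTC has intensity $5$.

I now turn to a planner who also knows the priorities, and assume unit capacities from here on. Take a set of agents $X$ and a map $f:X\to S$, to be thought of as a list of possible first choices. Let $G_k(X,f)$ be the directed graph on $X$ with arcs
\[
i\to j\quad\Longleftrightarrow\quad \rk_{f(j)}(i)-\rk_{f(j)}(j)>k.
\]
An arc means that $i$ could object to $j$ receiving $f(j)$. Call $(X,f)$ a \emph{$k$-knot} if $f$ is not injective and $G_k(X,f)$ is strongly connected, meaning that every vertex can be reached from every other. The existence of a knot depends only on the priorities. In Example~\ref{example2}, the three agents and their first choices form an $(n-3)$-knot.

\begin{proposition}[\textbf{Priorities}]\label{prop2}
Fix unit capacities, priorities $\succ$ and a threshold $k$. Every preference profile admits an efficient matching that is free of very justified envy if and only if $\succ$ has no $k$-knot. In that case such a matching can be found in polynomial time. In particular, $K(\succ)$ is the least $k\ge0$ for which there is no $k$-knot.
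\end{proposition}

\begin{proof}
Suppose there is no $k$-knot, and fix any preferences. Repeat the following step until no agent remains. First remove, unassigned, all agents who find no remaining object acceptable. Let $X$ be the set of agents left, and let $f(i)$ be the favorite remaining object of $i\in X$. If $X$ is nonempty, choose a strongly connected component $Y$ of $G_k(X,f)$ that no arc enters from $X\setminus Y$. Since $(Y,f|_Y)$ is not a knot, $f$ is injective on $Y$. Assign each $j\in Y$ to $f(j)$, and remove these agents and objects.

This procedure runs in polynomial time. Its outcome is that of a serial dictatorship, so it is efficient. Suppose that $i$ envies the object $f(j)$ given to $j\in Y$ at some step. Every agent removed at or before that step received her favorite among options that included $f(j)$. Hence $i\in X\setminus Y$, there is no arc $i\to j$, and the advantage of $i$ is at most $k$.

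Conversely, let $(X,f)$ be a $k$-knot. Choose distinct $a,b\in X$ with $f(a)=f(b)=s$ and $a\succ_s b$. For $i\in X\setminus\{a\}$, let $\sigma(i)$ be the next vertex on a shortest path from $i$ to $a$. Let $\sigma(a)$ be any vertex with $a\to\sigma(a)$. Iterating $\sigma$ from any vertex leads to $a$. Define
\[
Z=\{\sigma^t(a):t\ge0\}\cup\{\sigma^t(b):t\ge0\}.
\]
Let each $i\in Z$ rank $f(i)$ first and $f(\sigma(i))$ second, with nothing else acceptable. If these objects coincide, she lists only one. Agents outside $Z$ find nothing acceptable.

Suppose that $\mu$ is efficient and free of very justified envy. Call $i\in Z$ \emph{displaced} if $\mu(i)\ne f(i)$. For $i,j\in Z$,
\begin{equation}\label{eq:spread}
i\text{ displaced},\quad i\to j,\quad f(j)=f(\sigma(i))\quad\Longrightarrow\quad j\text{ displaced}.
\end{equation}
Indeed, if $j$ held $f(j)$, then $i$ would hold no acceptable object and would envy $f(j)$ with an advantage above $k$. In particular, displacement passes from $i$ to $\sigma(i)$.

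Since $s$ has one seat, $a$ or $b$ is displaced. Iterating $\sigma$ shows that $a$ is displaced in either case. The iterates of $a$ return to $a$, so there is a displaced agent $i$ with $\sigma(i)=a$. Now
\[
\rk_s(i)-\rk_s(b)>\rk_s(i)-\rk_s(a)>k,
\]
so $i\to b$, and \eqref{eq:spread} shows that $b$ is displaced. Hence all of $Z$ is displaced. But $\mu$ is the outcome of a serial dictatorship, in which the first member of $Z$ to choose obtains her first choice. This is a contradiction.
\end{proof}

\begin{remark}
The proof uses ranks only through one property: at each object, the sets of agents entitled to object to the various possible occupants are nested. The characterization therefore also holds when thresholds differ across objects, or are stated in exam points rather than ranks.
\end{remark}

One might hope that most priority structures have a threshold well below the worst case. The next result shows that, with as many objects as agents, almost none do.

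\begin{proposition}[\textbf{Almost all priorities}]\label{prop3}
Let $m=n$, with unit capacities and independent, uniformly random priority orders. Then $\Pr\big(K(\succ)=n-2\big)\to1$ as $n\to\infty$. For each fixed $x$, however, the probability that there is an $(n-3)$-knot with at most $x$ agents is $O(1/n)$.
\end{proposition}

\begin{proof}
At object $s$, let $a_s,a'_s,z'_s,z_s$ be the agents of ranks $n,n-1,2,1$. The pairs with an advantage above $n-3$ are $(a_s,z_s)$, $(a_s,z'_s)$ and $(a'_s,z_s)$. By Propositions~\ref{prop1} and~\ref{prop2}, the first claim follows once we find an $(n-3)$-knot. We use most of the objects to build a long path, and one further object to close it into a knot.

Fix a set $S'$ of $\lfloor0.9n\rfloor$ objects, and put $w=\lceil(\log n)^2\rceil$ and $L=\lceil n^{4/5}\rceil$. We construct disjoint sets $V_1,\dots,V_L$ of $w$ agents each, starting from an arbitrary $V_1$. At step $t<L$, reveal for each unused $s\in S'$ whether $a_s\in V_t$. If so, declare $s$ used and reveal $a_s$, $z_s$ and $z'_s$. The step \emph{succeeds} if between $0.8w$ and $w$ objects become used, and their bottom pairs contain at least $w$ distinct agents outside $V_1\cup\dots\cup V_t$. In that case, let $V_{t+1}$ consist of $w$ of these agents.

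Condition on a history in which all earlier steps succeeded. At most $wL=o(n)$ objects have been used. The top agents of the unused objects are independent and uniform outside $V_1\cup\dots\cup V_{t-1}$. The number of newly used objects is thus binomial with mean $(0.9+o(1))w$. By the Chernoff bound, it lies in $[0.8w,w]$ except with probability $e^{-\Omega(w)}$.

Given this, between $1.6w$ and $2w$ bottom agents are revealed. Taken one at a time, each lies in $V_1\cup\dots\cup V_t$ or repeats an earlier one from this step with conditional probability at most $(wL+2w)/(n-2)=o(1)$. This happens more than $0.6w$ times with probability $e^{-\Omega(w)}$. Since $Le^{-\Omega(w)}\to0$, all steps succeed with probability tending to one.

Tracing back from $V_L$ gives distinct agents $j_1,\dots,j_L$ and objects $o_2,\dots,o_L\in S'$ such that $j_{t-1}$ has an advantage above $n-3$ over $j_t$ at $o_t$. The priorities outside $S'$ are independent of this path. For each $s\notin S'$, the probability that
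\[
(z'_s,\ a'_s,\ z_s,\ a_s)=(j_{t_1},j_{t_2},j_{t_3},j_{t_4})\quad\text{for some }t_1<t_2<t_3<t_4
\]
is at least $\binom L4/n^4=\Omega(n^{-4/5})$. There are at least $0.1n$ independent trials, so such an $s$ exists with probability tending to one. Let
\[
X=\{j_{t_1},\dots,j_{t_2}\}\cup\{j_{t_3},\dots,j_{t_4}\}.
\]
Put $f(j_{t_1})=f(j_{t_3})=s$, and $f(j_t)=o_t$ for the other members of $X$. The arcs $a'_s\to z_s$ and $a_s\to z'_s$ join the two segments into a cycle through all of $X$. Thus $(X,f)$ is an $(n-3)$-knot.

For the second claim, consider an $(n-3)$-knot with $r\le x$ agents. Each has an incoming and an outgoing arc, so each occupies a bottom-two position and a top-two position at objects in $f(X)$. Since $|f(X)|\le r-1$, there are $O(n^{2r-1})$ ways to choose the agents, the objects and these $2r$ distinct positions. Each choice is realized with probability $O(n^{-2r})$. Summing over $r\le x$ gives $O(1/n)$.
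\end{proof}

\section{Random Markets}\label{section4}

The previous results still take the worst case over preferences. In this section, there are $m$ unit-capacity objects and $n\ge m$ agents, all objects are acceptable, and all preference and priority orders are independent and uniform. For $n=m$, this is the environment simulated by \citet{hamdan}. The number of agents may depend on $m$, and an event holds \emph{with high probability} if its probability tends to one as $m\to\infty$.

\begin{proposition}[\textbf{Almost all problems}]\label{prop4}
In the random market, as $m\to\infty$, the critical threshold $k^*$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item For any $n\ge m$, with high probability $m/250<k^*\le 2m$.
\item If $n-m\to\infty$ and $n/m\to1$, then for every $\varepsilon>0$, with high probability $k^*>(1/4-\varepsilon)n$.
\item If $n/m\to\infty$, then $k^*/m\to1/e$ in probability.
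\end{enumerate}
\end{proposition}

The proof rests on two lemmas. Both represent priorities by independent uniform lottery numbers $y_{is}\in[0,1]$, with smaller numbers giving higher priority.

\paragraph{Counting efficient matchings.} Fix $\kappa\in[0,1]$. Say that $i$ \emph{complains} at $\mu$ if she envies some object $s=\mu(j)$ with $y_{is}<y_{js}-\kappa$. Let $N_\kappa$ be the number of efficient matchings at which nobody complains.

\begin{lemma}\label{lem1}
Let $d=n-m$. There is an absolute constant $C$ such that
\[
\E N_\kappa\le Cm^{5/2}\binom nm\rho^m,\qquad\text{where }\ \rho=4\kappa+\frac{4}{4+d}\big(1-e^{-4-d}\big).
\]
\end{lemma}

\begin{proof}
An efficient matching fills every object. There are $\binom nm m!$ matchings that do so, and by symmetry we may consider the matching $\mu$ that gives object $s_j$ to agent $j$ for each $j\in[m]=\{1,\dots,m\}$. Until Step 4, condition on the numbers $y_{js_j}$, and put
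\[
b_j=\max\{0,\,y_{js_j}-\kappa\},\qquad B=\sum_{j=1}^m b_j,\qquad \beta=\max\{1,\lfloor B\rfloor-1\}.
\]
Then $\beta\in[m]$ and $\beta\ge B-2$. Preferences and the remaining lottery numbers are independent across agents.

\emph{Step 1: Individual agents.} An unassigned agent has no complaint with probability $\prod_j(1-b_j)\le e^{-B}$. For $i\in[m]$, generate her preference from independent uniform costs, and let $x$ be the cost of $s_i$. She has no complaint with probability
\[
\int_0^1\prod_{j\ne i}(1-xb_j)\,dx\ \le\ \min\left\{1,\int_0^1e^{-x(B-1)}dx\right\}\ \le\ \frac1\beta.
\]
For $i\in X\subseteq[m]$, let $A_i(X)$ be the event that $i$ has no complaint and ranks $s_i$ first in $\{s_j:j\in X\}$. Then
\[
\Pr(A_i(X))\le\phi(|X|),\qquad\text{where }\ \phi(r)=\frac{1}{\max\{r,\beta\}}.
\]
These events are monotone: $A_i(X)$ implies $A_i(X')$ whenever $i\in X'\subseteq X$.

Say that a set of agents can be \emph{cleared} if its members can be removed one at a time so that $A_i(X)$ holds whenever $i$ is removed from the current set $X$. Let $\pi$ be the probability that $[m]$ can be cleared. If $\mu$ is efficient and nobody complains, the order of a serial dictatorship producing $\mu$ clears $[m]$. Thus $\mu$ is counted by $N_\kappa$ with probability at most $\pi e^{-dB}$.

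\emph{Step 2: A comparison.} Let $U_1,\dots,U_m$ be new independent uniform variables on $[0,1]$. I claim that replacing each $A_i(X)$ by the event $\{U_i\le\phi(|X|)\}$ cannot lower the probability that $[m]$ can be cleared. Make the replacement for one agent at a time. Monotonicity and independence across agents are preserved throughout.

When it is the turn of $i$, condition on the events of all other agents. Remove agents other than $i$ for as long as possible, reaching a set $X\ni i$ that does not depend on the events of $i$. By monotonicity, subsets of a set that can be cleared can also be cleared. Hence $[m]$ can be cleared if and only if $X$ can. This in turn holds if and only if $A_i(X)$ occurs and $X\setminus\{i\}$ can be cleared. The last condition is fixed by the conditioning, and $\Pr(A_i(X))\le\phi(|X|)$. This proves the claim.

After all replacements, clearing $[m]$ requires the $r$-th largest $U_i$ to be at most $\phi(r)$ for every $r$, because $\phi$ is nonincreasing. Therefore
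\[
\pi\le m!\,\mathrm{vol}\{u_1\ge\dots\ge u_m\ge0:\ u_r\le\phi(r)\text{ for all }r\}.
\]

\emph{Step 3: The volume.} Take weights $0=\theta_0<\theta_1\le\dots\le\theta_m$, and set $u_{m+1}=0$. On the region above, the nonnegative gaps $u_r-u_{r+1}$ satisfy
\[
\sum_{r=1}^m\theta_r(u_r-u_{r+1})=\sum_{r=1}^m(\theta_r-\theta_{r-1})u_r\le H,\qquad H=\sum_{r=1}^m(\theta_r-\theta_{r-1})\phi(r).
\]
The gaps thus lie in a simplex of volume $H^m/(m!\prod_r\theta_r)$, which gives $\pi\le H^m/\prod_r\theta_r$. We use this to show that
\begin{equation}\label{eq:volume}
m!\,\pi\le 4e^3m^{3/2}\lambda^me^{-\lambda\beta},\qquad\text{where }\ \lambda=\min\{4,m/\beta\}.
\end{equation}
Recall that $(r/e)^r\le r!\le e\sqrt r\,(r/e)^r$ for $r\ge1$.

If $4\beta\ge m$, take $\theta_1=\dots=\theta_m=1$. Then $H=1/\beta$, and
\[
m!\,\pi\le e\sqrt m\left(\frac{m}{e\beta}\right)^m=e\sqrt m\,\lambda^me^{-\lambda\beta}.
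\]
If $4\beta<m$, put $a=2\beta$ and $g=\lfloor m/2\rfloor\ge a$, and take $\theta_r=(\min\{\max\{r,a\},g\})^2$ for $r\ge1$. Then
\[
H=\frac{a^2}{\beta}+\sum_{a<r\le g}\frac{2r-1}{r}\le2g,
\qquad
\prod_{r=1}^m\theta_r=\left(a^a\,\frac{g!}{a!}\,g^{m-g}\right)^2\ge\frac{g^{2m}e^{2a-2g}}{e^2a}.
\]
Hence $\pi\le e^2m(2/g)^me^{m-4\beta}$, and so $m!\,\pi\le e^3m^{3/2}(2m/g)^me^{-4\beta}$. Since $(2m/g)^m\le4^m\big(\tfrac{m}{m-1}\big)^m\le4\cdot4^m$, inequality \eqref{eq:volume} follows.

\emph{Step 4: Averaging.} The number $\lambda$ belongs to a fixed set $\Lambda\subseteq[1,4]$ with at most $m$ elements, and $e^{-\lambda\beta}\le e^8e^{-\lambda B}$. As the $b_j$ are independent and identically distributed,
\[
\E N_\kappa\le 4e^{11}m^{3/2}\binom nm\sum_{\ell\in\Lambda}\Big(\ell\,\E e^{-(\ell+d)b_1}\Big)^m.
\]
Finally,
\[
\ell\,\E e^{-(\ell+d)b_1}=\ell\kappa+\ell\int_0^{1-\kappa}e^{-(\ell+d)t}dt\le\ell\kappa+\frac{\ell}{\ell+d}\big(1-e^{-\ell-d}\big).
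\]
The right side increases in $\ell$, so it is at most $\rho$.
\end{proof}

\paragraph{Scarce objects.} When most agents are unassigned, almost every object is envied by someone near the top of its priority order. The question then becomes whether a serial dictatorship can give each object to one of its high-priority agents.

\begin{lemma}\label{lem2}
Fix $c\in(0,1]$ and let $m\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\liminf c(1-m/n)>1/e$, then with high probability $k^*\le cm+m^{2/3}$.
\item If $n/m\to\infty$ and $c<1/e$, then for every $\delta\in(0,c/3)$, with high probability $k^*>(c-3\delta)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=cm/n$, and call $i$ \emph{eligible} at $s$ if $y_{is}\le p$. By the Chernoff bound and a union bound, with high probability the number of eligible agents at every object is within $m^{2/3}$ of $cm$.

Generate each preference by drawing objects uniformly with replacement and ranking them in order of first appearance. Given $Q\subseteq S$, consider the following procedure. Initially all agents are \emph{free}, the objects in $Q$ are \emph{closed}, and the others are \emph{open}. While there are both a free agent and an open object, the free agent of lowest index makes her next draw $s$.
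\begin{itemize}
\item If $s$ is closed, she stays free.
\item If $s$ is open and she is not eligible there, she \emph{waits} at $s$.
\item If $s$ is open and she is eligible there, then $s$ closes and all agents waiting at $s$ become free.
\end{itemize}
In the \emph{assigning} version, an agent who closes an object receives it and leaves. In the \emph{exploring} version, she stays free. In both, all previous draws of a free agent are closed. Thus any open object she draws is her favorite open object, and her eligibility there has not yet been examined.

Mark a draw of an open object if the agent is eligible, and mark a draw of a closed object independently with probability $p$. Extend the sequence with independent draws and marks after the procedure stops. The result is an independent sequence of uniform objects, each independently marked with probability $p$.

Place the draws at the arrival times of an independent Poisson process of rate $m/p$. Each object then receives marked draws at rate $1$ and unmarked draws at rate $(1-p)/p$, all independently. Let $T_s$ be the time of the first marked draw of $s$, and let $M_s(\tau)$ count its unmarked draws by time $\tau$. Up to and including the time the procedure stops, the number of waiting agents is
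\[
W_Q(\tau)=\sum_{s\notin Q}M_s(\tau)\mathbf 1\{T_s>\tau\}.
\]

\emph{Part (i).} Use the assigning version with $Q=\varnothing$. Fix $\eta>0$ such that $1/e+2\eta\le c(1-m/n)$ for large $m$. On the interval $[\tau,\tau+\eta]$ we have $pW_\varnothing\le\sum_s\xi_s$, where the variables $\xi_s=pM_s(\tau+\eta)\mathbf 1\{T_s>\tau\}$ are independent and satisfy
\[
\E\xi_s\le(\tau+\eta)e^{-\tau}\le\frac1e+\eta,\qquad \E\xi_s^2\le(\tau+\eta)(\tau+\eta+1)e^{-\tau}.
\]
Apply Chebyshev's inequality and sum over $\tau=0,\eta,2\eta,\dots$. With probability $1-O(1/m)$,
\[
\sup_\tau W_\varnothing(\tau)\le\left(\frac1e+2\eta\right)\frac mp\le n-m.
\]
If the procedure stopped with an object still open, more than $n-m$ agents would be waiting. So with high probability it assigns every object. The outcome is that of a serial dictatorship and is therefore efficient. Every occupant is eligible, so the intensity is at most $cm+m^{2/3}$.

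\emph{Part (ii).} Put $g=\lceil\delta m\rceil$ and $D=\lceil2/\delta\rceil$. I first show that two properties hold with high probability:
\begin{enumerate}[label=(\Alph*)]
\item No set of $m$ agents contains the top $g$ agents of each of $D$ different objects.
\item For every $Q\subseteq S$ with $|Q|<D$, there is a nonempty $F\subseteq S\setminus Q$ such that no agent is eligible at her favorite object in $F$.
\end{enumerate}
Since $gD\ge2m$, property (A) fails with probability at most
\[
\binom nm m^D\left(\frac mn\right)^{gD}\le m^D\left(\frac{em}{n}\right)^m\longrightarrow0.
\]
For (B), fix $Q$ and use the exploring version. The variable $pW_Q(1)$ is a sum of $m-|Q|$ independent nonnegative terms, each with mean $(1-p)/e$ and second moment at most $2$. Such a sum falls $t$ or more below its mean with probability at most $e^{-t^2/(4m)}$; this is the Chernoff argument with $e^{-x}\le1-x+x^2/2$ for $x\ge0$. As $p\to0$ and $c<1/e$, we have $pW_Q(1)>cm$, that is, $W_Q(1)>n$, except with probability $e^{-\Omega(m)}$.

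On this event the procedure stopped before time $1$, since there are only $n$ agents. Moreover, some $s\notin Q$ has $T_s>1$, so the set $F$ of objects left open is nonempty. Every agent is then waiting at her favorite object in $F$, where she is not eligible. A union bound over the at most $m^D$ choices of $Q$ proves (B).

Now assume (A), (B) and the estimate on the numbers of eligible agents. Suppose that $\mu$ is efficient with $v(\mu)\le(c-3\delta)m$, and let $Q$ be the set of objects whose occupant is not eligible. At any $s\in Q$, each of the top $g$ agents has an advantage over the occupant of at least $cm-m^{2/3}-g$, which exceeds $(c-3\delta)m$ for large $m$. None of them can envy $s$, so all are among the $m$ assigned agents. By (A), $|Q|<D$.

Take $F$ from (B). In a serial dictatorship producing $\mu$, the first object of $F$ to be chosen is its occupant's favorite in $F$. She is not eligible there, so this object lies in $Q$. This contradicts $F\cap Q=\varnothing$.
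\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop4}]
Part (c) follows from Lemma~\ref{lem2} by taking $c$ close to $1/e$ and $\delta$ small. The upper bound in (a) is trivial when $n\le2m$, and follows from Lemma~\ref{lem2}(i) with $c=1$ when $n>2m$.

For the lower bounds, recall the Dvoretzky--Kiefer--Wolfowitz inequality: the empirical distribution function of $n$ independent draws deviates somewhere from the true one by more than $t$ with probability at most $2e^{-2nt^2}$ \citep{massart}. Apply it at each object with $t=n^{-1/3}$. With high probability, whenever $y_{is}<y_{js}-\kappa$, the advantage of $i$ over $j$ at $s$ exceeds $\kappa n-2n^{2/3}$. By Markov's inequality,
\begin{equation}\label{eq:transfer}
\E N_\kappa\to0\quad\Longrightarrow\quad k^*>\kappa n-2n^{2/3}\ \text{ with high probability}.
\end{equation}
In the setting of (b), $\binom nm=e^{o(m)}$ and $\rho\to4\kappa$. Lemma~\ref{lem1} gives $\E N_\kappa\to0$ for every fixed $\kappa\in[0,1/4)$, which proves (b).

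For the lower bound in (a), we may pass to a subsequence on which one of three cases holds.
\begin{itemize}
\item If $n/m\to\infty$, apply (c).
\item If $n/m$ is bounded and $d=n-m\to\infty$, take $\kappa=m/(12n)$. Then $\binom nm\rho^m\le(en\rho/m)^m=(e/3+o(1))^m$. Lemma~\ref{lem1} and \eqref{eq:transfer} give $k^*>(1/12-o(1))m$.
\item If $d$ is constant, then $\binom nm$ is polynomial in $m$. Take $\kappa=1/240$. For $d\ge1$ we have $\rho<1/60+4/5<1$. For $d=0$ we have $\rho=1+1/60-e^{-4}<1$, since $e^4<60$. Lemma~\ref{lem1} and \eqref{eq:transfer} give $k^*>(1/240-o(1))m$.
\end{itemize}
In each case $k^*>m/250$ with high probability.
\end{proof}

\section{Conclusion}\label{section5}

This paper measures how much priority a planner must be willing to override in exchange for efficiency. In the worst case, the answer is determined by the number of agents and the two smallest capacities, and a strategyproof mechanism achieves it. With unit capacities and known priorities, it is determined by knots. In uniformly random markets with unit capacities and no surplus of seats, it is proportional to the number of objects.

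Two questions remain. The first is to extend the knot criterion to arbitrary capacities. The second is to find the limit of $k^*/n$ in balanced random markets, if it exists. The constant $1/250$ has not been optimized, and the results here do not decide whether that ratio stays bounded away from one.

\end{document}
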